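\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]

\def\qed{\hfill$\square$\medskip}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathbb F}
\def\calf{{\cal F}}
\def\cali{{\cal I}}
\def\calr{{\cal R}}
\def\calv{{\cal V}}
\def\sH{{\sf H}}
\def\sI{{\sf I}}
\def\be{{\bf e}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{The information cost of non-Markovian\\ optimal stopping problems with smooth fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomization method solves an optimal stopping problem by taking a random time independent of the Brownian motion and changing its intensity. We ask how much dependence has to be created: what is the least mutual information between the Brownian path and an $\eps$-optimal randomized stopping time? Assuming smooth fit at the optimal time $\tau$, a lower bound on the drift of the reward and some logarithmic integrability conditions, we compute this quantity up to an error $o(1)$. On the horizon $T$ its leading term is $\P(\tau<T)\log(1/\eps)$, and bounded intensities achieve the whole expansion. We deduce a two-term expansion of the error of entropy-penalized stopping. The assumptions are verified for a class of monotone path-dependent problems in any dimension and for the American put.
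\end{abstract}

\noindent {\bf MSC Classification (2020):} 60G40, 60H10, 94A34.

\section{Introduction}

Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\calf,\P)$, with augmented filtration $\F=(\calf_t)_{t\ge0}$ and $\calf=\calf_\infty$. We fix $T>0$, a predictable process $f$, a continuous adapted process $h$ and an $\calf_T$-measurable variable $\xi\ge h_T$, with $\E[\int_0^Tf_t^2dt+\sup_th_t^2+\xi^2]<\infty$. Stopping at time $t\in[0,T]$ pays
$$
G_t=\int_0^tf_s\,ds+h_t\,1_{t<T}+\xi\,1_{t=T}.
$$
By \cite{ElK}, the largest expected reward is $Y_0$, where $(Y,Z,K)$ is the square-integrable solution, with $K$ continuous, nondecreasing and null at $0$, of the reflected backward stochastic differential equation (BSDE)
$$
Y_t=\xi+\int_t^Tf_s\,ds-\int_t^TZ_s\,dW_s+K_T-K_t,\qquad Y\ge h,\qquad \int_0^T(Y_s-h_s)\,dK_s=0 .
$$

Fuhrman, Pham and Zeni \cite{FPZ} recover $Y_0$ in another way. They adjoin an exponential time $\eta$ independent of $W$, and maximize $\E\,G_{\eta\wedge T}$ over equivalent changes of measure that modify only the intensity of $\eta$. The law of $W$ stays the same. The gain over a deterministic stopping time is therefore entirely due to the dependence that the change of measure creates between $W$ and $\eta$.

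We ask how much of this dependence is necessary. We measure it by the mutual information of $W$ and $\eta$, which is the relative entropy of their joint law with respect to the closest law under which they are independent. Thus it is the entropy cost of the randomization method when the reference law of $\eta$ is chosen in the best way. For a stopping time that is not randomized it is the Shannon entropy, which is typically infinite at the optimum.

Under a smooth fit condition, a bound on the drift of $G$ and logarithmic integrability conditions, we determine the least information of an $\eps$-optimal rule up to $o(1)$. The answer involves only the law of the optimal time $\tau$ and the rate $k$ at which $K$ starts to grow at $\tau$. When $\tau$ has a finite differential entropy $\Ent(\tau)$, it reads
\begin{equation}\label{intro}
p\log\frac p\eps+\Ent(\tau)+\E\big[\log k-2\,;\,\tau<T\big]+o(1),\qquad p=\P(\tau<T).
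\end{equation}
No Markov property is used.

Mutual information is the cost of attention in the economic models of \cite{Sims}; see \cite{SSM} for dynamic problems in discrete time. Formula \eqref{intro} is in the spirit of the high-resolution results of rate--distortion theory \cite{Renyi}, \cite{LZ}, and we borrow from that theory the Shannon lower bound. Here, however, the error $\eta-\tau$ has to be produced without anticipation, and its cost is a Brownian functional rather than a function of the error. We know of no earlier result on this quantity for optimal stopping. The closest results concern stopping with an entropy penalty on the intensity, of weight $\lambda$. There an error bound $O(\lambda\log(1/\lambda))$ is proved in \cite{Dong} for the American put and in \cite{CFL} for a class of bounded semimartingale rewards. Under our assumptions, and for the penalty of \cite{CFL}, we show that this order is exact, and we find its coefficient and the next term. Our proofs analyze a boundary layer; for the usual penalization of American options such layers are studied by matched asymptotic expansions in \cite{HRW}.

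\section{Statement of the main results}

A \emph{rule}, or randomized stopping time, is a probability $Q$ on $\Omega\times[0,T]$ with first marginal $\P$ such that $Q(\eta\le t\,|\,\calf)$ is $\calf_t$-measurable for every $t$, where $\eta$ is the second coordinate. Under a rule, $\F$-martingales and supermartingales remain such in the filtration progressively enlarged by $\eta$.

Let $\mu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$, and let $\calv$ be the set of bounded predictable processes $\nu>0$. The changes of measure of \cite{FPZ} yield the rules
$$
Q^\nu(d\omega,dt)=\P(d\omega)\,\pi^\nu_t(\omega)\,\mu(dt),\qquad
\pi_t^\nu=(\nu_t1_{t<T}+1_{t=T})\,e^{-\int_0^t\nu_sds},\qquad \nu\in\calv .
$$
Under $Q^1$ the time $\eta$ is independent of $W$.

We write $H$ for Shannon entropy, $I$ for mutual information and $\KL$ for relative entropy, with natural logarithms. If a random time $\zeta$ has density $\rho$ with respect to $\mu$ we put $\Ent(\zeta)=-\int\rho\log\rho\,d\mu$; otherwise $\Ent(\zeta)=-\infty$. The \emph{loss} of a rule is $\calr(Q)=Y_0-\E_QG_\eta$, and its \emph{information} $\sI(Q)$ is $I(W;\eta)$ computed under $Q$. We study
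$$
\cali(\eps)=\inf\{\sI(Q):\calr(Q)\le\eps\},\qquad
\cali_\calv(\eps)=\inf\{\sI(Q^\nu):\nu\in\calv,\ \calr(Q^\nu)\le\eps\}.
$$
Define
$$
D_t=(Y_t-h_t)1_{t<T},\qquad R=D+K,\qquad \tau=\inf\{t:D_t=0\},\qquad p=\P(\tau<T).
$$
Since $R+G=Y_0+\int Z\,dW$, we have $\calr(Q)=\E_QR_\eta$; this device goes back to \cite{DK}. In particular $\tau$ is optimal, because $R_\tau=0$. The spread of the nearly optimal times is measured by
$$
\ell(\lambda)=\sup\{|t-\tau|: t\in[0,T],\ R_t\le\lambda\},\qquad\lambda>0 .
$$
We make the following assumptions.
\begin{enumerate}
\item[(A1)] $Y_0>h_0$ and $p>0$. Moreover $G_t+\int_0^t\alpha_sds$ is a submartingale for some predictable $\alpha$ with $0\le\alpha_t\le\alpha^*$, where $\alpha^*$ is an integrable random variable.

\item[(A2)] (Smooth fit.) There are an $\calf_\tau$-measurable variable $k>0$ and an $\calf_\tau$-measurable unit vector $\be$ such that, on $\{\tau<T\}$,
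\begin{align*}
&D_t=k\,\big((\be\cdot(W_t-W_\tau))^+\big)^2+o\big(|t-\tau|+|W_t-W_\tau|^2\big)&&\text{a.s., as }t\to\tau,\\
&\frac1\delta\Big(K_{\tau+\delta}-k\int_\tau^{\tau+\delta}1_{\be\cdot(W_s-W_\tau)\le0}\,ds\Big)\to0&&\text{in probability, as }\delta\downarrow0 .
\end{align*}

\item[(A3)] $\E[\,|\log k|+|\log(T-\tau)|\,;\tau<T]<\infty$, and
$$
\sup_{\lambda>0}\E\big[\log^2(1+\ell(\lambda)/\lambda)\,;\tau<T\big]<\infty .
$$
For every $T'<T$, $\ \P(\tau=T,\ \min_{t\le T'}D_t\le\lambda)=o(1/|\log\lambda|)$ as $\lambda\downarrow0$.
\end{enumerate}
In a Markovian problem, (A2) is the second-order expansion of the value function at a regular point of the free boundary. Problems without smooth fit are not treated here.

We set $[t]_\delta=\lceil t/\delta\rceil$ and
$$
\sH(\delta)=H([\tau]_\delta),\qquad \Theta=\E[\log k-2\,;\tau<T].
$$
The first theorem compares the least information with the entropy of the rounded optimal time.

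\begin{Theorem}\label{main}
Under {\rm(A1)--(A3)}, as $\eps\downarrow0$, both $\cali(\eps)$ and $\cali_\calv(\eps)$ are equal to
$$
\sH(\eps/p)+\Theta+o(1).
$$
This expression is equivalent to $p\log(1/\eps)$. If in addition $\Ent(\tau)>-\infty$, it is equal to \eqref{intro}.
\end{Theorem}

Next we keep the reference law $Q^1$ and charge for the change of measure:
$$
Y_0^\lambda=\sup_{\nu\in\calv}\big\{\E_{Q^\nu}G_\eta-\lambda\KL(Q^\nu|Q^1)\big\}.
$$
Here $\KL(Q^\nu|Q^1)=\E_{Q^\nu}\int_0^\eta(\nu_t\log\nu_t-\nu_t+1)\,dt$, which is the penalty used in \cite{CFL}.

\begin{Corollary}\label{cor}
Under {\rm(A1)--(A3)}, as $\lambda\downarrow0$,
$$
Y_0-Y_0^\lambda=p\,\lambda\log\frac1\lambda+\lambda\,\big(\E[\log k-1\,;\tau<T]+\E\tau\big)+o(\lambda).
$$
\end{Corollary}

The second theorem derives the assumptions from conditions on the data.

\begin{Theorem}\label{examples}
Suppose that $Y_0>h_0$. Then {\rm(A1)--(A3)} hold in each of the following cases.
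\begin{enumerate}
\item[\rm(a)] The dimension $m$ is arbitrary, $h=0$, $\xi=0$ and
$$
f_t=\phi\Big(t,W_t,\int_0^tg(t-s,W_s)\,ds\Big).
$$
Here $\phi(t,x,y)$ is $C^2$ with bounded first and second derivatives, $\partial_{x_1}\phi\ge c_0>0$, $\partial_y\phi\ge0$, and the real function $g(t,x)$ is bounded, Lipschitz and nondecreasing in $x_1$. In this case $k=-f_\tau$.
\item[\rm(b)] (American put with unit strike.) $m=1$, $f=0$, $h_t=e^{-rt}(1-S_t)^+$ and $\xi=h_T$, where $S_t=S_0\exp(\varsigma W_t+(r-\varsigma^2/2)t)$ and $S_0,r,\varsigma>0$. In this case $k=re^{-r\tau}$ and $\Ent(\tau)$ is finite, so that
$$
\cali(\eps)=p\log\frac{p\,r}{e^2\eps}+\Ent(\tau)-r\,\E[\tau\,;\tau<T]+o(1).
$$
\end{enumerate}
\end{Theorem}

\section{Proofs}

We use freely the chain rule, the data processing inequality, and the lower semicontinuity of $I$ and $-\Ent$ under convergence in law. Gibbs' inequality gives, for an integer-valued $V$ and $s\ge2$,
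\begin{equation}\label{gibbs}
H(V)\le s\,\E\log(1+|V|)+\log\sum_{i\in\mathbb Z}(1+|i|)^{-s}.
\end{equation}
Taking $s$ large shows that $H(V)\to0$ whenever $\E\log(1+|V|)\to0$. A subscript $A$ on $\E$, $H$, $I$ or $\Ent$ indicates conditioning on the event $A$. Positive constants $c,C$ may change from line to line. Assumptions (A1)--(A3) are in force until Corollary \ref{cor} is proved.

We begin with the problem that appears on magnifying a neighbourhood of $\tau$. Let $v:\R\to(0,\infty)$ solve $v'=2\sqrt{v-1+e^{-v}}$. Then
$$
\tfrac12v''=1-e^{-v},
$$
the functions $v,v'$ decay exponentially at $-\infty$, and $e^{-v}$ does so at $+\infty$. The function $v'(x)/2-x-\int_x^\infty e^{-v}$ is constant, and we translate $v$ to make it zero. Since $v=(v'/2)^2+1-e^{-v}$, the two functions
$$
w(x)=v(x)-(x^+)^2,\qquad \tilde w(x)=v(x)-\tfrac12xv'(x)
$$
are then bounded and tend to $1$ at $+\infty$. Given a real Brownian motion $\beta$ and numbers $a,\kappa>0$, put
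\begin{equation}\label{model}
\begin{aligned}
&x_u=a+\beta_u, &&\bar R_u=(x_u^+)^2+\int_0^u1_{x_s\le0}\,ds,\\
&\bar\nu_u=\kappa\,e^{-v(\sqrt\kappa\,x_u)},\qquad &&\bar\pi_u=\bar\nu_u\,e^{-\int_0^u\bar\nu_sds}.
\end{aligned}
\end{equation}
By recurrence, $\int_0^\infty\bar\pi_udu=1$ a.s.

\begin{Lemma}\label{lmodel}
If $\theta$ is a finite stopping time of a filtration in which $\beta$ is a Brownian motion, and $\E\bar R_\theta<\infty$, then
\begin{equation}\label{identity}
\E\log\bar\pi_\theta+\kappa\,\E\bar R_\theta=\log\kappa-w(a\sqrt\kappa).
\end{equation}
If $\theta^*$ has conditional density $\bar\pi$ given $\beta$, then
\begin{equation}\label{optimal}
\E\log\bar\pi_{\theta^*}=\log\kappa-1-\tilde w(a\sqrt\kappa),\qquad
\kappa\,\E\bar R_{\theta^*}=1+(\tilde w-w)(a\sqrt\kappa).
\end{equation}
\end{Lemma}

\noindent{\bf Proof.} The function $w$ is bounded and $C^1$, with $\frac12w''=1_{x\le0}-e^{-v}$ a.e. It\^o's formula, localization and monotone convergence give
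$$
\E\,w(\sqrt\kappa x_\theta)+\E\int_0^\theta\bar\nu_sds=w(a\sqrt\kappa)+\kappa\,\E\int_0^\theta1_{x_s\le0}\,ds
$$
for every finite stopping time. As $\log\bar\pi_\theta=\log\kappa-\kappa(x_\theta^+)^2-w(\sqrt\kappa x_\theta)-\int_0^\theta\bar\nu_sds$, this proves \eqref{identity}.

The variable $\int_0^{\theta^*}\bar\nu_sds$ is exponential with mean $1$. The bounded function $\tilde w$ solves $\frac12\tilde w''=e^{-v}(\tilde w-v)$, so the Feynman--Kac formula gives $\E\,v(\sqrt\kappa x_{\theta^*})=\tilde w(a\sqrt\kappa)$. This proves the first equality in \eqref{optimal}. Together with the last display it also shows that $\E\bar R_{\theta^*}<\infty$, so the second equality follows from \eqref{identity}. \qed

From now on limits are taken as $\lambda\downarrow0$, unless otherwise stated.

\begin{Lemma}\label{lconc}
Let $Q_\lambda$ be rules with $\calr(Q_\lambda)=O(\lambda)$. Then $\log(1+|\eta-\tau|/\lambda)\,1_{\tau<T}$ is bounded in $L^{3/2}(Q_\lambda)$, and $\eta-\tau\to0$ in $Q_\lambda$-probability.
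\end{Lemma}

\noindent{\bf Proof.} Let $A_0=\{R_\eta\le\lambda\}$ and $A_j=\{2^{j-1}\lambda<R_\eta\le2^j\lambda\}$ for $j\ge1$. Then $Q_\lambda(A_j)\le C2^{-j}$, and on $A_j$
$$
\log(1+|\eta-\tau|/\lambda)\le j+\log\big(1+\ell(2^j\lambda)/(2^j\lambda)\big).
$$
By (A3) and H\"older's inequality, the moment of order $3/2$ is at most $C\sum_j(j+1)^{3/2}2^{-j/4}$. The convergence follows on $\{\tau<T\}$. On $\{\tau=T\}$ it holds because $\min_{t\le T'}R_t>0$ for every $T'<T$. \qed

Put $\Omega_\infty=\{\tau<T\}$ and, for $M\ge1$,
$$
\Omega_M=\{\tau\le T-1/M,\ 1/M\le k\le M\},\qquad k_t=\E[k1_{\Omega_M}+1_{\Omega_M^c}\,|\,\calf_t]\in[1/M,M].
$$
Let $\be_t$ be the unit vector in the direction of $\E[\be\,1_{\Omega_M}|\calf_t]$, or a fixed unit vector when this vanishes. Brownian martingales are continuous, so $k_t\to k$ and $\be_t\to\be$ on $\Omega_M$ as $t\to\tau$. For $a\ge0$ define
$$
\sigma=\sigma^a=\inf\{t:D_t\le a^2k_t\lambda\},\qquad
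\beta_u=\lambda^{-1/2}\,\be_\sigma\cdot(W_{\sigma+\lambda u}-W_\sigma).
$$
Then $\sigma^0=\tau$, $\sigma^a\uparrow\tau$, and $\beta$ is a Brownian motion independent of $\calf_\sigma$. We use the notation \eqref{model} for this $\beta$, and write $T_y$ for the hitting time of $y$ by $x$.

For $A\in\calf_\tau$, continuity of martingales also gives $\P(A|\calf_\sigma)\to1_A$ a.s. Hence conditioning on $A$ differs by $o(1)$ in total variation from weighting by $\P(A|\calf_\sigma)/\P(A)$. Under this \emph{weighted measure}, $\beta$ is still a Brownian motion independent of $\calf_\sigma$.

\begin{Lemma}\label{lzoom}
Let $a>a'\ge0$ and $L>0$. In probability on $\Omega_M$, and uniformly in $u\in[0,L]$,
$$
\frac{D_{\sigma+\lambda u}}\lambda-k(x_u^+)^2\to0,\qquad
\frac{K_{\sigma+\lambda u}}\lambda-k\int_0^u1_{x_s\le0}\,ds\to0,\qquad
\frac{\sigma^{a'}-\sigma}\lambda-T_{a'}\to0 .
$$
\end{Lemma}

\noindent{\bf Proof.} We have $\tau-\sigma^a\le\ell(a^2M\lambda)$. By (A3),
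\begin{equation}\label{tight}
(\tau-\sigma^a)/(a^2\lambda)\ \text{ is tight on $\Omega_M$, uniformly in $a>0$ and $\lambda>0$.}
\end{equation}
Since $\sigma$ is a stopping time, it follows that $|t-\tau|+|W_t-W_\tau|^2$ is $O(\lambda)$ in probability, uniformly on $[\sigma,\sigma+L\lambda]$. Put $y=\lambda^{-1/2}\be\cdot(W_\sigma-W_\tau)$. By (A2), $\lambda^{-1}D_{\sigma+\lambda u}-k((y+\beta_u)^+)^2\to0$ uniformly in $u\le L$. For small $\lambda$ we have $D_\sigma=a^2k_\sigma\lambda$, so taking $u=0$ shows that $y\to a$. This proves the first limit.

The third limit follows when $a'>0$, because Brownian motion crosses a level as soon as it hits it. Letting $a'\downarrow0$ and using \eqref{tight}, we obtain it for $a'=0$ as well.

Finally, $K$ vanishes up to $\tau$. By (A2) and monotonicity in $u$,
$$
\lambda^{-1}K_{\tau+\lambda u}-k\int_0^u1_{\be\cdot(W_{\tau+\lambda s}-W_\tau)\le0}\,ds\to0
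$$
uniformly in $u\le L$. We have shown that $(\tau-\sigma)/\lambda-T_0\to0$ and that $\lambda^{-1/2}\be\cdot(W_{\sigma+\lambda u}-W_\tau)-x_u\to0$ uniformly. Since $x$ is positive before $T_0$ and spends no time at $0$, the second limit follows. \qed

The next lemma says that $\tau$ and $\sigma^a$ are uniformly distributed at the scale $\lambda$. It does not require them to have densities.

\begin{Lemma}\label{lent}
Let $A\in\calf_\tau$, $A\subset\Omega_M$, $\P(A)>0$ and $a\ge0$; or let $A=\Omega_\infty$ and $a=0$.
\begin{enumerate}
\item[\rm(i)] For $\vartheta>0$ and integers $n\ge1$, $\ H_A([\sigma^a]_{\vartheta\lambda})-H_A([\sigma^a]_{n\vartheta\lambda})\to\log n$.
\item[\rm(ii)] Let $\zeta=\zeta_\lambda$ be random times, possibly randomized, such that $\log(1+|\zeta-\tau|/\lambda)$ is uniformly integrable on $A$. Then, along the integers $N$,
$$\lim_{N\to\infty}\limsup_{\lambda\downarrow0}\big|H_A([\zeta]_{N\lambda})-H_A([\tau]_{N\lambda})\big|=0.$$
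\item[\rm(iii)] For integers $n\ge1$, $\ H_A([\sigma^a]_{\lambda/n})=H_A([\tau]_\lambda)+\log n+o(1)$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof.} (i) Let $V=[\sigma^a]_{\vartheta\lambda}$. We claim that
\begin{equation}\label{shift}
\sum_i\big|\P(V=i+1\,|A)-\P(V=i\,|A)\big|\to0 .
\end{equation}
Suppose that $A\subset\Omega_M$ and take $\bar a>a$. By Lemma \ref{lzoom}, $\sigma^a/\lambda=\sigma^{\bar a}/\lambda+\bar T+o(1)$ in probability on $A$. Here $\bar T$ is independent of $\calf_{\sigma^{\bar a}}$ and has the law of a Brownian passage time over the distance $\bar a-a$. Since $\bar T$ has a density, $V=[\sigma^{\bar a}/\lambda+\bar T]_\vartheta$ on $A$ outside an event of probability $o(1)$. Passing to the weighted measure, we see that the upper limit in \eqref{shift} is at most the $L^1$ distance between the densities of $\bar T$ and $\bar T+\vartheta$. By scaling, this tends to $0$ as $\bar a\to\infty$. The case $A=\Omega_\infty$, $a=0$ follows by letting $M\to\infty$.

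The difference in (i) is the conditional entropy of $V$ given $\lceil V/n\rceil$. By \eqref{shift}, the corresponding conditional law converges in mean to the uniform law on $n$ points. This proves (i).

(ii) The difference of the entropies is at most $H_A(V)$, where now $V=[\zeta]_{N\lambda}-[\tau]_{N\lambda}$. We have $|V|\le1+|\zeta-\tau|/\lambda$. Moreover $V=0$, unless $|\zeta-\tau|>\sqrt N\lambda$ or $\tau$ is within $\sqrt N\lambda$ of $N\lambda\mathbb Z$. By \eqref{shift}, the probability of the latter event has upper limit $O(N^{-1/2})$. Uniform integrability and \eqref{gibbs} give (ii).

(iii) By (i), the difference of the two sides is $H_A([\sigma^a]_{N\lambda})-H_A([\tau]_{N\lambda})+o(1)$ for every $N$. By (A3) we may apply (ii) to $\zeta=\sigma^a$. \qed

\noindent{\bf Proof of Theorem \ref{main}.} \emph{Step 1: the function $\sH$.} Since $H(1_{\tau<T}\,|\,[\tau]_\lambda)\to0$,
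\begin{equation}\label{split}
\sH(\lambda)=H(1_{\tau<T})+p\,H_{\Omega_\infty}([\tau]_\lambda)+o(1).
\end{equation}
Lemma \ref{lent}(i) then gives
\begin{equation}\label{ratio}
\sH(\lambda)-\sH(n\lambda)\to p\log n .
\end{equation}
Summing over dyadic scales, we obtain $\sH(\lambda)\sim p\log(1/\lambda)$. The quantity $H_{\Omega_\infty}([\tau]_\lambda)+\log\lambda$ is the differential entropy of the histogram of $\tau$ given $\Omega_\infty$. It is at least $\Ent_{\Omega_\infty}(\tau)$ by Jensen's inequality, and converges to it by semicontinuity (compare \cite{Renyi}). Hence $\sH(\lambda)+p\log\lambda\to\Ent(\tau)$. This proves the last two assertions of the theorem.

\smallskip
\emph{Step 2: reduction of the lower bound.} Let $Q_\lambda$ be rules with $\calr(Q_\lambda)\le p\lambda$. We want to show that
\begin{equation}\label{lower}
\liminf\big(\sI(Q_\lambda)-\sH(\lambda)\big)\ge\Theta .
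\end{equation}
Fix $M$. According to the value of $k$, partition $\Omega_M$ into finitely many events $A_i\in\calf_\tau$ on which $\kappa_i\le k\le e^{1/M}\kappa_i$, for some constants $\kappa_i$. Add the events $A_*=\Omega_\infty\setminus\Omega_M$ and $\{\tau=T\}$, discard null events, and let $J$ be the label of the resulting partition. Put $\Delta_A=I_A(W;\eta)-H_A([\tau]_\lambda)$. The chain rule gives
$$
\sI(Q_\lambda)-\sH(\lambda)=I(J;\eta)-I(J;[\tau]_\lambda)+\sum_A\P(A)\Delta_A .
$$
By Lemma \ref{lconc}, $\liminf I(J;\eta)\ge I(J;\tau)$, while $I(J;[\tau]_\lambda)\le I(J;\tau)$. Clearly $\Delta_{\{\tau=T\}}\ge0$. Also $\Delta_{A_*}\ge-H_{A_*}([\eta]_\lambda-[\tau]_\lambda)$, so \eqref{gibbs} and Lemma \ref{lconc} give $\P(A_*)\Delta_{A_*}\ge-C\,\P(A_*)^{1/3}$, with $C$ independent of $M$. In the next two steps we prove that, for $A=A_i$ and $\kappa=\kappa_i$,
\begin{equation}\label{claim}
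\liminf\big(\Delta_A+\lambda^{-1}\E_AR_\eta\big)\ge\log\kappa-1 .
\end{equation}
Granting this, the left side of \eqref{lower} is at least
$$
\E[\log k-1\,;\Omega_M]-1/M-p-C\,\P(A_*)^{1/3},
$$
which tends to $\Theta$ as $M\to\infty$.

\smallskip
\emph{Step 3: a Shannon lower bound, conditionally on $\beta$.} Fix $a>1$ so large that $\bar\pi_0\le1$, and an integer $n$. Put
$$
\hat\sigma=[\sigma]_{\lambda/n},\qquad V=[\eta]_{\lambda/n}-\hat\sigma,\qquad\theta=(\eta-\sigma)/\lambda .
$$
Since $\hat\sigma$ and $\beta$ are functions of $W$,
$$
I_A(W;\eta)\ge I_A(\hat\sigma;\eta\,|\,\beta)\ge H_A(\hat\sigma)-I_A(\hat\sigma;\beta)-H_A(V|\beta).
$$
The middle term tends to $0$. Indeed, as $\beta$ is independent of $\calf_\sigma$,
$$
\P(A)\,I_A(\hat\sigma;\beta)\le I(\calf_\sigma,1_A\,;\beta)=I(1_A;\beta\,|\,\calf_\sigma)\le H(1_A|\calf_\sigma)\to0 .
$$
By Lemma \ref{lent}(iii), it follows that $\Delta_A\ge\log n-H_A(V|\beta)-o(1)$.

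Let $\tilde\theta$ be $V/n$ plus an independent variable uniform on $[0,1/n]$. Then $|\tilde\theta-\theta|\le2/n$, and $H_A(V|\beta)-\log n$ is the conditional differential entropy of $\tilde\theta$ given $\beta$. Gibbs' inequality yields
\begin{equation}\label{slb}
\Delta_A\ge\E_A\log q(\beta,\tilde\theta)-o(1),\qquad
q(\beta,u)=\Big(1-\frac1a\Big)\bar\pi_u1_{u>0}+\frac1{2a(1+|u|)^2}.
\end{equation}
This holds for each $n$, hence also when $n=n(\lambda)\to\infty$ slowly enough. We make such a choice.

\smallskip
\emph{Step 4: passage to the limit.} By Lemma \ref{lconc} and (A3), $\log(1+|\theta|)$ is uniformly integrable on $A$. Take a sequence along which the lower limit in \eqref{claim} is attained and the law of $(\beta,\theta)$ under $Q_\lambda(\,\cdot\,|A)$ converges weakly, to $\P^*$ say.

Under the weighted measure, for every $u\ge0$, the process $\beta_{u+\cdot}-\beta_u$ is a Brownian motion independent of $(\beta_{\cdot\wedge u},\theta\wedge u)$, because $Q_\lambda$ is a rule. This property passes to the limit, as in \cite{BC}. So under $\P^*$, $\theta^+$ is a finite stopping time of a filtration in which $\beta$ is a Brownian motion.

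On $A\cap\{\theta\ge0\}$, Lemma \ref{lzoom} and the tightness of $\theta$ give $R_\eta/\lambda\ge\kappa\bar R_{\theta^+}-o(1)$ in probability. The same holds on $A\cap\{\theta<0\}$, where $R_\eta\ge a^2k_\eta\lambda$ and $\bar R_0=a^2$. By Fatou's lemma,
\begin{equation}\label{fatou}
\kappa\,\E^*\bar R_{\theta^+}\le\liminf\lambda^{-1}\E_AR_\eta\le p/\P(A).
\end{equation}
In particular $\P^*(\theta\le0)\le Ca^{-2}$, with $C$ independent of $a$. Since $\sigma\le\tau$ we have $\theta^-\le|\eta-\tau|/\lambda$. So the norm of $\log(1+\theta^-)$ in $L^{3/2}(\P^*)$ is bounded independently of $a$, and H\"older's inequality gives $\E^*[\log q(\beta,\theta);\theta\le0]\ge-Ca^{-2/3}$.

The function $\log q$ is lower semicontinuous, and the negative part of $\log q(\beta,\tilde\theta)$ is uniformly integrable on $A$. From \eqref{slb} and $\bar\pi_0\le1$ we get
$$
\liminf\Delta_A\ge\E^*\log q(\beta,\theta)\ge\log(1-1/a)+\E^*\log\bar\pi_{\theta^+}-Ca^{-2/3}.
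$$
By \eqref{fatou} and \eqref{identity}, the left side of \eqref{claim} is therefore at least
$$
\log\kappa-w(a\sqrt\kappa)+\log(1-1/a)-Ca^{-2/3}.
$$
Letting $a\to\infty$ proves \eqref{claim}, and hence $\cali(\eps)\ge\sH(\eps/p)+\Theta-o(1)$.

The matching upper bound is postponed until after the next two lemmas. \qed

\begin{Lemma}\label{ldiff}
If $\calr(Q_\lambda)=O(\lambda)$, then $\Ent(\eta)\le\sH(\lambda)+p\log\lambda+o(1)$ under $Q_\lambda$.
\end{Lemma}

\noindent{\bf Proof.} Let $A=\Omega_\infty$. We have $\Ent(\eta)\le H(1_A)+p\Ent_A(\eta)+(1-p)\Ent_{A^c}(\eta)$. On $A^c$ the time $\eta$ tends to $T$, so by semicontinuity the last term has upper limit at most $0$.

On $A\cap\{\eta=T\}$ we have $\log(1/\lambda)\le\log(1+|\eta-\tau|/\lambda)+|\log(T-\tau)|$. The right side is uniformly integrable on $A$, so $Q_\lambda(\eta=T\,|A)\log\lambda\to0$. Apply Jensen's inequality on $\{T\}$ and on each cell $\{t<T:[t]_{N\lambda}=i\}$. For every integer $N$ this gives
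$$
\Ent_A(\eta)\le H_A([\eta]_{N\lambda})+\log(N\lambda)+o(1).
$$
Letting $N\to\infty$ and using Lemma \ref{lent}(i) and (ii), we obtain $\Ent_A(\eta)\le H_A([\tau]_\lambda)+\log\lambda+o(1)$. We conclude by \eqref{split}. \qed

\begin{Lemma}\label{lconstr}
Let $\gamma>0$. For every small enough $\lambda$ there is $\nu\in\calv$ such that
$$
\calr(Q^\nu)<(p+\gamma)\lambda,\qquad\E_{Q^\nu}\log\pi^\nu_\eta<p\log(1/\lambda)+\Theta+\gamma .
$$
\end{Lemma}

\noindent{\bf Proof.} It suffices to find a bounded predictable $\nu\ge0$: by dominated convergence, adding a small constant preserves the strict inequalities.

Fix $M$, $a>0$ and $L>a\sqrt M$, and let $\lambda<1/(ML)$. Put $\Omega'=\{\P(\Omega_M|\calf_\sigma)>1/2\}$. Then $1_{\Omega'}\to1_{\Omega_M}$ a.s., and $\sigma\le T-1/M$ on $\Omega'$. Define
$$
\zeta=(\sigma+L\lambda)\wedge\inf\{t\ge\sigma:R_t\ge L^2\lambda\}\ \text{ on }\Omega',\qquad\zeta=\sigma\ \text{ elsewhere},
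$$
and $\tau'=\inf\{t\ge\zeta:D_t=0\}$. Note that $\tau'\ge\tau$ and $R_{\tau'}=K_\zeta$. Taking $\kappa=k_\sigma$ in \eqref{model}, we set
$$
\nu_t=\lambda^{-1}\bar\nu_{(t-\sigma)/\lambda}\,1_{\sigma<t\le\zeta}+\lambda^{-1}1_{t>\tau'} .
$$
Thus the rule imitates $\theta^*$ until $\zeta$. If it has not stopped by then, it waits for the next contact time and stops shortly afterwards. Write $Q=Q^\nu$, $\pi=\pi^\nu$ and $\Sigma=\exp(-\int_0^\zeta\nu_tdt)$. Below, $o_L(1)$ denotes terms that vanish as $L\to\infty$ for fixed $M$ and $a$. By Lemma \ref{lzoom},
\begin{equation}\label{cap}
\limsup\P(\Omega',\ \zeta<\sigma+L\lambda)\le\P\Big(M\sup_{u\le L}\bar R_u\ge L^2-1\Big)=L^{-2}o_L(1).
\end{equation}

We first estimate the loss. By (A1), $R_t-\int_0^t\alpha_sds$ is a supermartingale, so
$$
\calr(Q)\le\E_QR_{\eta\wedge\tau'}+\E_Q[\alpha^*(\eta-\tau')^+]
\le\E\Big[\int_\sigma^\zeta R_t\pi_t\,dt+\Sigma K_\zeta\Big]+\lambda\,\E[\alpha^*\Sigma\,;\Omega_\infty].
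$$
The variable in the large brackets is at most $L^2\lambda1_{\Omega'}$. We apply Lemma \ref{lzoom} and \eqref{cap}, and condition on $\calf_\sigma$. Since $\int_0^L1_{x_s\le0}ds\le\bar R_{\theta^*}$ on $\{\theta^*>L\}$, and $\limsup\E[\Sigma;\Omega_M]=o_L(1)$, formula \eqref{optimal} gives
\begin{equation}\label{up1}
\limsup\lambda^{-1}\calr(Q)\le\E[1+(\tilde w-w)(a\sqrt k)\,;\Omega_M]+\E[\alpha^*;\Omega_\infty\setminus\Omega_M]+o_L(1).
\end{equation}

Next, $\pi_T\le1$ and $\lambda\pi_t\le1$ for $\tau'<t<T$. Hence
$$
\E_Q\log\pi_\eta\le Q(\eta<T)\log\frac1\lambda+\E\int_0^{(\zeta-\sigma)/\lambda}\bar\pi_u\log\bar\pi_u\,du .
$$
By the last condition in (A3), $Q(\eta<T)\le p+\P(\Omega',\tau=T)=p+o(1/|\log\lambda|)$. The integrand is bounded, since $\bar\pi\le M$. By \eqref{cap} and \eqref{optimal},
\begin{equation}\label{up2}
\limsup\Big(\E_Q\log\pi_\eta-p\log\frac1\lambda\Big)\le\E[\log k-1-\tilde w(a\sqrt k)\,;\Omega_M]+o_L(1).
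\end{equation}
When $L$, $a$ and $M$ tend to infinity in this order, the right sides of \eqref{up1} and \eqref{up2} tend to $p$ and $\Theta$. \qed

\noindent{\bf Conclusion of the proof of Theorem \ref{main}.} For $\nu\in\calv$ we have
\begin{equation}\label{info}
\sI(Q^\nu)=\E_{Q^\nu}\log\pi^\nu_\eta+\Ent(\eta).
\end{equation}
Apply Lemmas \ref{lconstr} and \ref{ldiff} with $\gamma=p/n$ and $\lambda=\frac n{n+1}\cdot\frac\eps p$. They give $\cali_\calv(\eps)\le\sH(\lambda)+\Theta+p/n+o(1)$. Using \eqref{ratio} twice, $\sH(\lambda)=\sH(\eps/p)+p\log(1+1/n)+o(1)$. Since $n$ is arbitrary and $\cali\le\cali_\calv$, the theorem follows. \qed

\noindent{\bf Proof of Corollary \ref{cor}.} As $\pi^1_t=e^{-t}$,
$$
\lambda^{-1}(Y_0-Y_0^\lambda)=\inf_{\nu\in\calv}\big\{\lambda^{-1}\calr(Q^\nu)+\E_{Q^\nu}\log\pi^\nu_\eta+\E_{Q^\nu}\eta\big\}.
$$
By Lemmas \ref{lconstr} and \ref{lconc}, this is at most $p\log(1/\lambda)+p+\Theta+\E\tau+o(1)$.

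Conversely, choose $\nu$ within $\lambda$ of the infimum, and put $\delta=\calr(Q^\nu)/p$. Then $\delta>0$ because $\nu>0$, and $\delta\to0$ by the upper bound and $\KL\ge0$. Hence $\E_{Q^\nu}\eta\to\E\tau$. By \eqref{info}, Theorem \ref{main} and Lemma \ref{ldiff}, used at the scale $\delta$,
$$
\E_{Q^\nu}\log\pi_\eta^\nu\ge\Theta-p\log\delta-o(1).
$$
It remains to note that $\delta/\lambda-\log\delta\ge1+\log(1/\lambda)$. \qed

For Theorem \ref{examples} we need a tail bound for $\ell$. We write $W=(W^1,W')$ and $x=(x_1,x')$, and denote the first basis vector by $e_1$.

\begin{Lemma}\label{lcone}
Let $0<\delta<1$, $\Gamma\ge1/\delta$ and $L\ge0$. Suppose that a continuous adapted process $X$ satisfies, for $s\le t\le T-\delta$,
\begin{equation}\label{cone}
X_t-X_s\le W^1_t-W^1_s+L|W'_t-W'_s|+\Gamma(t-s),\qquad K_t-K_s\ge\frac1\Gamma\int_s^t1_{X_u<0}\,du .
\end{equation}
Let $\sigma=\inf\{t:D_t\le\lambda\}$. There are $C,\gamma>0$, depending only on $L,m,T$, such that for $\lambda>0$ and $z\ge1$
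$$
\P\big(\sigma\le T-2\delta,\ X_\sigma\le\sqrt{\Gamma\lambda},\ \ell(\lambda)>z\lambda\big)\le C(\Gamma^3/z)^\gamma .
$$
\end{Lemma}

\noindent{\bf Proof.} We may assume $z\lambda\le T$. Put $d=\sqrt{\Gamma\lambda}$, $u_0=z/((1+T)\Gamma^3)$ and $B_u=(W_{\sigma+d^2u}-W_\sigma)/d$. Then $d^2u_0\le z\lambda$ and $d^2u_0\le\Gamma^{-2}\le\delta$. If $\sigma\le T-2\delta$ and $X_\sigma\le d$, then
$$
X_{\sigma+d^2u}/d\le\chi_u:=1+\sqrt u+B^1_u+L|B'_u|,\qquad u\le u_0 .
$$
Suppose that $\chi<0$ on a subset of $[0,u_0]$ of measure at least $2$. Then $K_{\sigma+d^2u_0}>\lambda$. So the set $\{R\le\lambda\}$, which contains $\tau$, lies in $[\sigma,\sigma+z\lambda]$, and $\ell(\lambda)\le z\lambda$.

Let $\Lambda=L+9$, $\rho_j=\inf\{u:|B_u|\vee\sqrt u\ge\Lambda^j\}$ and $\tilde B_u=\Lambda^{-j}(B_{\rho_j+\Lambda^{2j}u}-B_{\rho_j})$. Given the past at $\rho_j$, the event
$$
|\tilde B|\le L+7\ \text{ on }[0,3],\qquad\tilde B^1+L|\tilde B'|\le-L-5\ \text{ on }[1,3]
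$$
has a fixed probability $c>0$. On it, $\chi<0$ on a subinterval of $[\rho_j,\rho_{j+1}]$ of length at least $2$. As $\rho_n\le\Lambda^{2n}$, the probability in the statement is at most $(1-c)^n$ whenever $\Lambda^{2n}\le u_0$. \qed

\noindent{\bf Proof of Theorem \ref{examples}(a).} Let $B$ be an $m$-dimensional Brownian motion. For a measurable path $\omega$, $t<T$ and $x\in\R^m$, put
\begin{align*}
F_u^{t,x}&=\phi\Big(t+u,\ x+B_u,\ \int_0^tg(t+u-s,\omega_s)\,ds+\int_0^ug(u-s,x+B_s)\,ds\Big),\\
U_t(x)&=\sup_{\theta\le T-t}\E\int_0^\theta F_u^{t,x}du,\qquad\varphi_t(x)=F_0^{t,x},
\end{align*}
where $\theta$ runs over the stopping times of $B$. By independence of increments, $Y_t=U_t(W_t)$ when $\omega=W$. The constants below do not depend on $\omega$, $t$ or $\delta\in(0,1)$.

\smallskip
\emph{Step 1: the contact set.} The process $F^{t,x}$ is uniformly Lipschitz in $(t,x)$, and replacing $x$ by $x+ze_1$, $z\ge0$, increases it by at least $c_0z$. So $U_t$ is Lipschitz and, for some $L>0$,
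\begin{equation}\label{mono}
U_t(x+y)\ge U_t(x)\qquad\text{if }y_1\ge L|y'| .
\end{equation}
By It\^o's formula, $F_u^{t,x}=\varphi_t(x)+N_u+O(u)$, where $N$ is a martingale with $N_0=0$ and $c\le d\langle N\rangle_u/du\le C$. For every $\theta\le T-t$,
$$
\E\int_0^\theta N_u\,du=\E[\theta N_\theta]\le C\sqrt{T-t}\ \E\theta .
$$
For $\theta=u_0(1+1_{N_{u_0}>0})$, with $u_0$ a small multiple of $T-t$, the same expectation is $u_0\E N_{u_0}^+\ge cu_0^{3/2}$. Consequently
\begin{equation}\label{sign}
U_t(x)=0\ \text{ if }\varphi_t(x)\le-C\sqrt{T-t},\qquad U_t(x)>0\ \text{ if }\varphi_t(x)\ge-c\sqrt{T-t}.
\end{equation}
Thus $\{U_t=0\}=\{x_1\le b_t(x')\}$ for a finite $L$-Lipschitz function $b_t$, whose graph we call the boundary. Also $p>0$, and (A1) holds with $\alpha=f^-$.

\smallskip
\emph{Step 2: dependence on time.} In the spirit of \cite{DS}, we compensate a shift in time by a shift in space. We claim that
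\begin{equation}\label{time}
U_t(x)\le U_s\big(x+C\delta^{-1}(1+\varphi_t(x)^+)\,|t-s|\,e_1\big),\qquad s,t\le T-\delta .
\end{equation}
Given $\theta\le T-t$, let $\theta'=\theta\wedge(T-s)$. Then $\P(\theta>\theta')\le\E\theta'/\delta$. Conditioning at time $T-s$ and using $|N|\le1+N^2$, we get
$$
\E\int_{\theta'}^\theta F_u^{t,x}du\le|t-s|\big((\varphi_t(x)^++C)\,\P(\theta>\theta')+\E N_{\theta'}^2\big)\le\frac C\delta(1+\varphi_t(x)^+)\,|t-s|\,\E\theta' .
$$
Replacing $F^{t,x}$ by $F^{s,x}$ on $[0,\theta']$ costs at most $C|t-s|\,\E\theta'$, while a shift by $ze_1$ gains at least $c_0z\,\E\theta'$. This proves \eqref{time}.

Applying \eqref{time} just above the boundary gives $|b_t-b_s|\le C|t-s|/\delta$. Put $X_t=W^1_t-b_t(W'_t)$, with $\omega=W$. By \cite[Proposition 4.2]{ElK}, $dK_t\le f_t^-1_{X_t\le0}\,dt$. Equality holds on the open set $\{X<0\}$, where $Y$ vanishes. In view of \eqref{sign}, condition \eqref{cone} holds for every $\Gamma\ge C/\delta$.

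\smallskip
\emph{Step 3: an elliptic equation.} Fix $t\le T-\delta$, write $U=U_t$ and $\varphi=\varphi_t$, and work within distance $2$ of the boundary. The reflected BSDE with running reward $F^{t,x}$ gives
$$
U(x)=\E\Big[\int_0^uF_s^{t,x}ds+K^{t,x}_u+U_{t+u}(x+B_u)\Big],
$$
where $K^{t,x}$ is its increasing process and $\omega$ is continued after $t$ by $x+B$. By the bound on $dK$ just quoted, $u^{-1}\E K_u^{t,x}$ is bounded, with upper limit at most $\varphi^-1_{U=0}$ as $u\downarrow0$. On $\{|B_u|\le1\}$, \eqref{time} places $U_{t+u}(x+B_u)$ between the two values $U(x+B_u\pm Cue_1/\delta)$. The complementary event contributes $o(u)$. Dividing by $u$ and letting $u\downarrow0$ we obtain, in the sense of distributions,
$$
-\frac C\delta\,\partial_1U-\varphi^-1_{U=0}\le\frac12\Delta U+\varphi\le\frac C\delta\,\partial_1U .
$$
In particular $|\Delta U|\le C/\delta$. Hence $U\in W^{2,q}_{\rm loc}$ for all $q<\infty$, and within distance $1$ of the boundary $\nabla U$ is $\frac12$-H\"older with constant $C/\delta$. On $\{U=0\}$ we have $\nabla U=0$ and $\Delta U=0$ a.e. So for every boundary point $x_0$ and $|x-x_0|\le1$,
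\begin{equation}\label{pde}
\tfrac12\Delta U=\psi\,1_{U>0},\qquad|\psi(x)+\varphi(x_0)|\le C\delta^{-2}|x-x_0|^{1/2}.
\end{equation}
By \eqref{sign}, $\psi\ge c\sqrt\delta$ for $|x-x_0|\le c\delta^5$. The nondegeneracy argument of \cite{Caf}, that is, the maximum principle for $U-c\sqrt\delta\,|\cdot-y|^2/m$ with $U(y)>0$ and $y\to x_0$, gives $\sup_{|x-x_0|\le\rho}U\ge c\sqrt\delta\rho^2$ for $\rho\le c\delta^5$. By \eqref{mono}, this supremum is at most $U(x_0+(L+1)\rho e_1)$. Therefore, for all $x$,
\begin{equation}\label{nondeg}
U_t(x)\ge c\sqrt\delta\,\big((x_1-b_t(x'))^+\wedge\delta^5\big)^2 .
\end{equation}

\smallskip
\emph{Step 4: proof of {\rm(A2)}.} We use the following result of \cite{Mon}. Let $U\ge0$ solve $\frac12\Delta U=\psi1_{U>0}$ near $x_0\in\partial\{U>0\}$, where $|\psi(x)-k|$ is bounded by a Dini modulus of $|x-x_0|$ and $k>0$. Then the functions $\rho^{-2}U(x_0+\rho\,\cdot)$ are relatively compact, locally uniformly, as $\rho\downarrow0$. Each limit is either a quadratic form (possibly zero) or a function $y\mapsto k((\be\cdot y)^+)^2$ with $|\be|=1$. If the limits are of the second kind, the limit is unique.

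By \eqref{pde} this applies on $\{\tau<T\}$ to $U_\tau$, with $x_0=W_\tau$ and $k=-f_\tau$. Every limit is nonzero by \eqref{nondeg} and vanishes on an open cone by \eqref{mono}, so it is not a quadratic form. Thus
$$
U_\tau(W_\tau+y)=k((\be\cdot y)^+)^2+o(|y|^2),
$$
where $\be$ is determined by $U_\tau$ and $W_\tau$, hence $\calf_\tau$-measurable. By \eqref{time}, $D_t$ lies between two values $U_\tau(W_t\pm O(|t-\tau|)e_1)$. This gives the first line of (A2).

Fix $\gamma>0$ and let $s\downarrow0$. Suppose that $\tau\le t\le\tau+s$ and that $y=W_t-W_\tau$ satisfies $|y|\le\sqrt s/\gamma$. If $\be\cdot y\ge\gamma\sqrt s$, then $D_t>0$ for small $s$. If $\be\cdot y\le-\gamma\sqrt s$, then $U_\tau(W_t+\gamma\sqrt s\,e_1)=o(s)$, so \eqref{nondeg} and $|b_t-b_\tau|=O(s)$ force $X_t<0$ for small $s$. The expected proportion of times in $[\tau,\tau+s]$ covered by neither case does not depend on $s$ and vanishes with $\gamma$. The description of $dK$ in Step 2 now gives the second line of (A2).

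\smallskip
\emph{Step 5: proof of {\rm(A3)}.} Given $W'$ and the bridge of $W^1$ on $[0,T]$, the variable $f_T$ increases with slope at least $c_0$ in $W^1_T$. So it has a bounded density. On $\{\tau<T\}$, \eqref{sign} gives $c\sqrt{T-\tau}\le k\le C\sqrt{T-\tau}$. Hence, given $T-\delta<\tau<T$, we have $|f_T|\le C\sqrt\delta$ with probability at least $1/2$. In particular
\begin{equation}\label{end}
\P(T-\delta<\tau<T)\le C\delta^{1/3},
\end{equation}
and the first condition in (A3) follows.

Let $\Gamma=C\delta^{-11}$ with $C$ large, and let $\sigma$ be as in Lemma \ref{lcone}. By \eqref{nondeg},
\begin{equation}\label{near}
X_\sigma\le\sqrt{\Gamma\lambda}\qquad\text{if }\sigma\le T-\delta\text{ and }\Gamma\lambda\le1 .
\end{equation}
To bound $\P(\tau<T,\ \ell(\lambda)>z\lambda)$ we may assume $\lambda\le T/z$. Take $\delta=z^{-1/44}$, so that $\Gamma=Cz^{1/4}$ and $\Gamma\lambda\le1$ for large $z$. Then \eqref{end}, \eqref{near} and Lemma \ref{lcone} bound this probability by $Cz^{-c}$, uniformly in $\lambda$. This gives the second condition. For the third, fix $\delta$ with $T'\le T-2\delta$. If $\tau=T$ and $\sigma\le T'$, then $\ell(\lambda)>\delta$. By Lemma \ref{lcone} with $z=\delta/\lambda$, this event has probability $O(\lambda^\gamma)$. \qed

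\noindent{\bf Proof of Theorem \ref{examples}(b).} We recall some facts from \cite[Section 25]{PS}. One has $Y_t=e^{-rt}\Pi(t,S_t)$, with $\Pi$ nonincreasing in each variable. There is a continuous nondecreasing function $b:[0,T)\to(0,1)$ such that $\Pi(t,s)=1-s$ for $s\le b(t)$, while for $s>b(t)$ one has $\Pi>(1-s)^+$ and
\begin{equation}\label{BS}
\tfrac12\varsigma^2s^2\,\Pi_{ss}=r\Pi-rs\Pi_s-\Pi_t .
\end{equation}
Moreover $dK_t=re^{-rt}1_{S_t\le b(t)}dt$. We also use that $\Pi$ is $C^1$ for $t<T$ \cite{DP}, that $\log b$ is convex \cite{Eks}, \cite{CCJZ}, and that $1-b(T-\delta)=O(\sqrt{\delta|\log\delta|})$ as $\delta\downarrow0$ \cite{CCJZ}.

Assumption (A1) holds with $\alpha=r$, by convexity of the payoff. Put $X_t=\varsigma^{-1}\log(S_t/b(t))$. Since $\log b$ is locally Lipschitz, $X_t=W_t-W_\tau+O(|t-\tau|)$ on $\{\tau<T\}$. At the boundary the right side of \eqref{BS} tends to $r$, so Taylor's formula gives $D_t=(re^{-r\tau}+o(1))(X_t^+)^2$ as $t\to\tau$. With the formula for $dK$, this proves (A2) with $k=re^{-r\tau}$ and $\be=1$.

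Given $T-\delta<\tau<T$, we have $|S_T-1|\le C\delta^{1/3}$ with probability at least $1/2$. This proves \eqref{end}. Condition \eqref{cone} holds for $\Gamma\ge C/\delta$, because $b$ is nondecreasing. For $b(t)<s\le1$ the right side of \eqref{BS} is at least $r\Pi(t,1)$, and $\Pi(t,1)\ge c\sqrt{T-t}$ by comparison with the European put. So \eqref{near} holds on $\{S_\sigma\le1\}$.

Step 5 above therefore proves (A3), once we have dealt with the event $\{S_\sigma>1\}$, on which $Y_\sigma\le\lambda$. The process $Y$ is a nonnegative supermartingale, and $Y_\tau\ge c\sqrt\delta$ on $\{\tau\le T-2\delta\}$. Hence, for $\lambda\le T/z$,
$$
\P(S_\sigma>1,\ \tau\le T-2\delta)\le C\lambda/\sqrt\delta\le C/(z\sqrt\delta),
$$
which suffices for the second condition. For $t\le T'$ and $s\ge1$, the European price gives $\Pi(t,s)\ge c\exp(-C\log^2s)$. The Gaussian tail of $\max_t\log S_t$ then gives $\P(S_\sigma>1,\ \sigma\le T')=O(\lambda^c)$, which suffices for the third.

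It remains to show that $\Ent(\tau)$ is finite. Up to time $T$, $\tau$ is the first passage time of $W$ below the curve $y(t)=\varsigma^{-1}(\log(b(t)/S_0)-(r-\varsigma^2/2)t)$. This curve is bounded and convex, with $y(0)<0$ and $|y'(t)|\le C/(T-t)$. The line through its points at times $t$ and $t+\delta$ lies below it on $[0,t]$ and above it on $[t,t+\delta]$. So if $\tau\in(t,t+\delta]$, the passage time of that line belongs to the same interval. By the Bachelier--L\'evy formula, $\tau$ has on $[0,T)$ a density bounded by
$$
|y(t)-ty'(t)|\,t^{-3/2}e^{-y(t)^2/(2t)}\le C/(T-t).
$$
Hence $\Ent(\tau)\ge-\E[\log(C/(T-\tau))\,;\tau<T]>-\infty$. \qed

\end{document}
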